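# Lower Bounds for Separating the Partition and Skip Inequalities for Lot-Sizing with Changeover Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the partition and skip inequalities, as defined by Sastry (1991), for single product lot-sizing with unit capacity, changeover costs, $T$ periods and $n$ demands. Dynamic programming solves the lot-sizing problem in $O(nT)$ time. We show that separation is nevertheless strongly NP-complete for both classes. In the worst case, an exact linear formulation of the relaxation defined by either class needs $2^{\Omega(T^{1/3})}$ inequalities. If the changeover coefficients are limited to $C$, where $4\le C\le n/12$, the worst case size is $(n/C)^{\Theta(C)}$ up to polynomial factors. This second lower bound holds even if we keep only the inequalities that define facets.

---

A class of valid inequalities is most useful when we can find a violated member quickly, or can replace the class by a small system with additional variables. Sastry (1991) introduced two large classes for production planning with changeover costs, the partition inequalities and the more general skip inequalities. For the first class he proposed a network linear program for separation, whose dual gives a compact reformulation. He gave no separation method for the second. His computations used only inequalities whose changeover coefficients are at most 2.

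We ask how far this approach can be taken, and obtain two lower bounds.

First, suppose we admit changeover coefficients up to $C$. We give a separation network with $Tn^{O(1)}(en/C)^C$ arcs. Theorem 1 shows that, for $4\le C\le n/12$, no exact formulation improves the exponent in the worst case by more than a constant factor. It also shows that separation is strongly NP-hard when $C$ is part of the input. Both statements hold even for the facet-defining members of the class.

Second, suppose we put no limit on the coefficients. Theorem 2 shows that separation is still strongly NP-hard, and that exact formulations need size $2^{\Omega(T^{1/3})}$ in the worst case. The size bounds use no complexity assumption. Thus the polynomial size system in Section 5 of Sastry (1991) cannot represent all the partition inequalities as that paper defines them, and no other polynomial size system can do so exactly.

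Section 1 reviews earlier work, and Sections 2 and 3 describe the model and the inequalities. Section 4 gives the separation network and two tools. Sections 5 and 6 prove the lower bounds.

## 1. Literature

Magnanti and Vachani (1990) introduced inequalities that partition the last demand interval. Sastry (1991) extended them to the whole horizon and allowed general integer coefficients and skipped periods. Magnanti and Sastry (2002) is a later journal treatment. Our definitions and comments refer only to the 1991 working paper.

The convex hull itself has a shortest path formulation of size $O(nT)$, by the variable redefinition method of Eppen and Martin (1987). For the related model in which the machine produces whenever it is set up, van Hoesel and Kolen (1994) gave an extended linear description. Van Eijl and van Hoesel (1997) gave a partial description that suffices for Wagner-Whitin costs. Separation over the convex hull does not decide whether a member of a prescribed class is violated, since the cut it finds may lie outside the class.

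Separation is known to be NP-hard for cover inequalities (Klabjan, Nemhauser and Tovey 1998), and Finet and Drouin-Touchette (2026) recently reported the same for comb inequalities. In those cases the underlying problem is itself hard. We know of no earlier lower bound for separating the partition or skip inequalities.

We borrow several ideas. Martin (1991) showed how a linear program for separation yields a reformulation. Our size bounds use the method of Yannakakis (1991), the matrix of Fiorini et al. (2015) and the estimate of Kaibel and Weltge (2015). Encoding groups of bits as vertices is standard in parameterized complexity; see Gajarský, Hliněný and Tiwary (2018) for formulations. The two terminal vertices in Section 6 follow a reduction of Chlamtáč, Krauthgamer and Raghavendra (2010).

## 2. Problem Formulation

Unit demands occur in periods $t_1<\dots<t_n=T$. The binary variables $w_i$, $y_i$ and $z_i$ indicate production, setup and changeover in period $i$, and $y_0=0$. A *schedule* is a binary solution of

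$$\sum_{i\le t_j}w_i\ge j\quad(j<n),\qquad \sum_{i\le T}w_i=n,\qquad w_i\le y_i,\qquad z_i\ge y_i-y_{i-1}. \tag{1}$$

Let LP be the set of solutions of (1) in $[0,1]^{3T}$. The *closure* of a class of valid inequalities is the set of points of LP that satisfy the whole class. The *separation problem* asks whether a given point of LP violates a member of the class.

A *formulation* of a polytope is a linear system, possibly with additional variables, whose projection is exactly that polytope. Its *size* is its number of inequalities.

## 3. Valid Inequalities

### 3.1 Partition and Skip Inequalities

Fix $q\le n$ and partition $\{1,\dots,t_q\}$ into sets $W,Y,Z,YZ,WZ$ and $S$. The periods in $S$ are *skipped*, and $b=|S|\le q$. The periods outside $W\cup S$ must form disjoint intervals, called *blocks*. The set $Y$ consists of the first periods of the blocks, and the last period of each block is in $Z$. Consider

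$$\sum_{i\in W}w_i+\sum_{i\in Y}y_i+\sum_{i\in Z}c_iz_i+\sum_{i\in YZ}(y_i+c_iz_i)+\sum_{i\in WZ}(w_i+c_iz_i)\ \ge\ q-b, \tag{2}$$

where the *coefficients* $c_i$ are positive integers. We put $c_i=0$ in all other periods.

Let $N=Y\cup YZ\cup Z$, and let $m(I)$ be the number of periods of an interval $I$ that lie in $Y\cup YZ$. For $i$ in a block, let $i''$ be the first period of $N$ at or after $i$. If $b_j$ periods are skipped up to $t_j$, define

$$u(i)=q-b-\max\bigl(\{0\}\cup\{j-b_j: t_j<i\}\bigr).$$

**Skip Condition.** *Whenever $i\le i^*$ lie in one block and $i^*\in Z$,*
$$c_i+m([i,i^*])\ge\min\{u(i''),\,|N\cap[i,i^*]|\}.$$

The *skip inequalities* (SI) are the inequalities (2) that meet this condition. The *partition inequalities* (PI) are those with $S=\emptyset$. For them the condition is Sastry's compensation condition, and $u(i)$ is the number of demands in $[i,t_q]$. Sastry (1991) shows that these inequalities are valid.

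### 3.2 Windows

For $i$ in a block, let the *window* $\mathrm{win}(i)$ consist of the first $u(i'')$ periods of $N$ in the block at or after $i$. If there are fewer, it consists of all of them. If $u(i'')\le0$, it is empty. For an interval $I=[\sigma,e]$, put

$$R(I)=c_\sigma+m(I).$$

This is the amount added to the left side of (2) by turning the machine on in $\sigma$ and keeping it on through $e$.

**Lemma 1.** *(a) The skip condition holds if and only if $c_i\ge|Z\cap \mathrm{win}(i)|$ for every $i$ in a block.*

*(b) Suppose it holds, $I=[\sigma,e]$ meets $N$, and no block begins in $(\sigma,e]$. If $\tau$ is the first period of $N\cap I$, then $R(I)\ge\min\{|N\cap I|,u(\tau)\}$.*

**Proof.** (a) The condition reads $c_i\ge\min\{u(i'')-m([i,i^*]),\,|Z\cap[i,i^*]|\}$. If $i^*\in\mathrm{win}(i)$, the minimum is its second term, and for the last such $i^*$ it equals $|Z\cap\mathrm{win}(i)|$. If $i^*$ lies beyond the window, the first term is at most $|Z\cap\mathrm{win}(i)|$.

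(b) One block contains $\sigma$ and $N\cap I$. The first $\min\{|N\cap I|,u(\tau)\}$ periods of $N\cap I$ lie in $\mathrm{win}(\sigma)$. Each is counted by $c_\sigma$ or by $m(I)$. □

Call a partition inequality *basic* if it has one block and $c_i=|Z\cap\mathrm{win}(i)|$ throughout that block. To specify one, we choose the block and sets $Z\subseteq N$, with the first period in $N$ and the last in $Z$. We must then check that the first period is the only one whose window misses $Z$.

For example, let the demands occur in periods 4, 5 and 7. Then

$$w_1+y_2+(y_3+z_3)+(y_4+2z_4)+(w_5+z_5)+z_6+z_7\ge3 \tag{3}$$

is basic. Here $\mathrm{win}(4)=\{4,6,7\}$ and $\mathrm{win}(5)=\{6\}$, so a later window can end earlier. Section 6 exploits this.

Inequality (3) remains valid with coefficient 1 on $z_4$. A schedule that really starts the machine in period 4 has $y_4+z_4=2$, and it must also produce in period 1, 2 or 5. Hence the face defined by (3) lies in the face $z_4=0$. It is strictly smaller, since we may raise $z_6$ and $z_7$ freely, so it is not a facet. Yet (3) meets the nine conditions of Sastry's facet theorem, with Condition 1 read for $Y$ as in the text that introduces it. We therefore prove the facet property directly when we need it.

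## 4. Separation Problem

### 4.1 A Shortest Path Network

**Proposition 1.** *Let $1\le C\le n$. For the inequalities (PI) or (SI) with all $c_i\le C$, the separation time and the size of a smallest formulation of the closure are at most*
$$Tn^{O(1)}\sum_{j\le C}\binom nj\ \le\ Tn^{O(1)}\min\{2^n,(en/C)^C\}.$$
*Here time counts arithmetic operations. The case $C=n$ covers the unrestricted classes.*

**Proof.** Since $z\ge0$, we need only consider $c_i=\max\{1,|Z\cap\mathrm{win}(i)|\}\le n$ on $Z\cup YZ\cup WZ$. Fix $q$ and $b$. We build a network with layers $1,\dots,t_q+1$. A node of layer $i$ carries two records.

1. The number of periods skipped before $i$, and $u(i)$.
2. If $i\in Z\cup YZ\cup WZ$, the value $u(i'')$ and a binary word. The word indicates which periods of $N$ in the block, from $i$ onward, belong to $Z$. We cut it off after $n$ letters or after the $(C+1)$st member of $Z$, whichever comes first. For other $i$ this record is blank.

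An arc from layer $i$ to layer $i+1$ assigns period $i$ to one of the six sets. The sets $Y$, $YZ$ and $WZ$ require a nonblank second record at $i+1$, while $W$ and $S$ require a blank one.

The assignment and the first record at $i$ determine the first record at $i+1$. Together with the second record at $i+1$, they also determine the second record at $i$ and the value $\min\{C+1,|Z\cap\mathrm{win}(i)|\}$. For a period in a block, we keep the arc if this value is at most $C$, and is zero when $i\in Y$. The length of the arc is the term of period $i$ in (2).

The inequalities correspond to paths that start with no skipped periods and $u(1)=q-b$, end with $b$ skipped periods, and have blank second records at both ends. They all hold if and only if the shortest such path has length at least $q-b$. Node potentials express this with one linear inequality per arc. Counting the records gives the bound. □

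### 4.2 A Hard Polytope

Let $\beta$ assign a weight to each pair from $\{1,\dots,v\}$, and let $\beta(J)$ be the total weight of the pairs inside $J$. Let the *box* be the set of all $(\beta,\kappa)$ with entries in $[0,1]$, where $\kappa$ is a scalar. Define

$$Q(v,k)=\{(\beta,\kappa)\text{ in the box}:\ \beta(J)\ge\kappa\text{ whenever }|J|=k\}.$$

If $\beta$ is the edge vector of a graph, then $(\beta,1)\notin Q(v,k)$ exactly when the graph has an independent set of size $k$. Deciding this is NP-complete. It remains so for $v=2k$, since we can add isolated or universal vertices.

**Lemma 2.** *Let $k\ge2$ and $v\ge2k$. Suppose an affine map sends a point of the box into a polytope $P$ if and only if that point lies in $Q(v,k)$. Then every formulation of $P$ has size at least $1.5^{\,k\lfloor\log_2(v/k)\rfloor}-v^2$.*

**Proof.** We use two known facts.

- If a polytope has a formulation of size $s$, then any matrix of slacks of valid inequalities at points of the polytope is a sum of at most $s+1$ nonnegative rank one matrices (Yannakakis 1991).
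- The matrix $(1-|A\cap A'|)^2$, indexed by subsets $A,A'$ of an $r$-element set, needs at least $1.5^r$ such summands (Kaibel and Weltge 2015).

Let $d=\lfloor\log_2(v/k)\rfloor$, and split a set of $kd$ elements into $k$ groups of $d$. For each group and each subset of it, label a separate vertex with that subset. Label any remaining vertices with $\emptyset$. Every set $A'$ is then the disjoint union of the labels of a set $J_{A'}$ of $k$ vertices.

Given $A$, let $a_i$ be the number of elements of $A$ in the label of vertex $i$. For $|J|=k$ we have $(1-\sum_{i\in J}a_i)^2=\gamma(J)$, where

$$\gamma_{ij}=2a_ia_j+\frac{a_i^2-2a_i+a_j^2-2a_j}{k-1}+\binom k2^{-1}.$$

Put $\beta_{ij}=\varepsilon(\gamma_{ij}+M)$ and $\kappa=\varepsilon M\binom k2$. For $M$ large and then $\varepsilon>0$ small, this point lies in $Q(v,k)$ for every $A$. Its slack at $J_{A'}$ is $\varepsilon(1-|A\cap A'|)^2$.

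A formulation of $P$ of size $s$, together with the fewer than $v^2$ box constraints, gives a formulation of $Q(v,k)$. Hence $s+v^2\ge1.5^{kd}$. □

### 4.3 Constructing Fractional Solutions

Both reductions build a *core* for a chosen value of $q$. A core is an interval of periods that contains fewer than $q$ demands. It comes with the following data.

- Subintervals called *runs*, each with a nonnegative weight. In the core, $y_i$ is the total weight of the runs containing $i$, and $z_i$ is the total weight of those starting at $i$.
- Values $w_i$ with $0\le w_i\le y_i$, whose sum we call $\omega$.
- A *threshold* $\Theta$ with $0\le\Theta\le\omega$.

The *contribution* of the core to an inequality is the sum of the terms of its periods. For a partition inequality that extends past the core, the contribution is

$$w(\text{core}\setminus N)+\sum_{\text{runs }I}\mathrm{weight}(I)\,R(I). \tag{4}$$

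In our cores the periods, demands and runs depend only on $v$ and $k$. The numerical data are affine in $(\beta,\kappa)$, with integer coefficients bounded by a polynomial in $v$. We divide all these data by one polynomially bounded integer, so that $y_i,z_i\le1$ and $\omega\le\frac12$ throughout the box. This does not affect comparisons of a contribution with $\Theta$.

Let $\ell$ be an integer at least as large as the length of every run, and put $n=q+\ell$. The full instance has five consecutive parts.

1. A *head* of $2q$ periods, with $y_i=z_i=1$ and $w_i=(q-\Theta)/(2q)$.
2. The core.
3. Enough demand periods to bring the number of demands to $q$.
4. A *tail* of $2\ell$ periods, with $y_i=z_i=1$ and $w_i=(\ell+\Theta-\omega)/(2\ell)$.
5. A final $\ell$ demand periods.

All variables are zero in parts 3 and 5. The head and tail contain no demands.

**Lemma 3.** *This point lies in LP. Every skip inequality that it violates is a partition inequality with right side $q$ to which the core contributes less than $\Theta$. Conversely, it violates every such inequality whose blocks lie in the core.*

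**Proof.** Cumulative production is at least $q-\frac12$ after the head, at least $q$ after the core, and $n$ after the tail. The other constraints of LP hold by construction.

Consider a skip inequality with parameters $q'$ and $b$. Each head or tail period up to $t_{q'}$ that is not skipped contributes at least $w_i$, and $w_i\le\frac12$ in these periods. So the left side is at least $q-\frac12-\frac b2$ if $q'\le q$, and at least $n-\frac12-\frac b2$ if $q'>q$. A violation therefore requires $b=0$ and $q'\in\{q,n\}$.

Suppose $q'=n$, so that $u\ge\ell$ on the core. Let $I=[\sigma,e]$ be a run and let $i^*\in Z\cap I$. The block of $i^*$ cannot begin in $I$, because the window of its first period would then contain $i^*$. So this block contains $\sigma$, and $i^*\in\mathrm{win}(\sigma)$. Hence $R(I)\ge|N\cap I|$. By (4) and $w\le y$, the core contributes at least $\omega$, and the inequality holds.

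If $q'=q$, the periods outside the core contribute at least $q-\Theta$. Equality holds when they all belong to $W$. □

## 5. Facets with Bounded Coefficients

Suppose the windows have $q$ periods and each contains at most $C$ members of $Z$. If we pack $Z$ as densely as possible, its pattern repeats every $q$ periods of $N$. We let the pattern encode a set of vertices, and test one pair of vertices in each repetition.

Fix $2\le k\le v$, and put

$$C=k+2,\quad q=2v+5,\quad g=\tbinom v2+2,\quad \mu=2Cgq,\quad \Lambda=C\mu(g+q).$$

The core has no demands. It consists of *rows* $0,\dots,g$, each with $q-1$ periods at positions $0,\dots,2v+3$. Between consecutive rows lie two further periods, called a *switch*. Rows $1,\dots,g-1$ are the *middle* rows. We associate rows $2,\dots,g-1$ with the pairs $i<j$ of vertices.

For $r=1,\dots,g$, a *long run* $H_r$ of weight $\Lambda$ covers rows $r-1$ and $r$ and the switch between them. It has $2q$ periods, so we may take $\ell=2q$. Each row period is also a run by itself, with the following weight $\varphi$.

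| Row | Weight $\varphi$ |
|---|---|
| $0$ and $g$ | $\mu$ at every position |
| $1$ | $2$ at positions $0$ and $2v+2$; $1$ at the other even positions; $0$ at odd positions |
| row of the pair $i<j$ | $1-\beta_{ij}$ at positions $2i$ and $2j+1$; $1$ elsewhere |

Let $w=y$ in the rows and $w=y-C\mu$ in the switches. Let $\varphi^*$ be the total of $\varphi$ over the middle rows, and put

$$\psi=C\varphi^*-(C+2)-C(g-2)+\kappa,\qquad \Theta=\omega-Cg\Lambda+C\mu(g+q-2)+\psi.$$

Then $0\le\psi\le\mu$ and $\omega\ge2(q-1)g\Lambda$, so $0\le\Theta\le\omega$.

**Proposition 2.** *(a) If $(\beta,\kappa)\in Q(v,k)$, the point satisfies every skip inequality with coefficients at most $C$.*

*(b) For any other $(\beta,\kappa)$ in the box, it violates a basic inequality with coefficients at most $C$.*

**Proof.** (a) By Lemma 3, we need only consider a partition inequality with right side $q$. Let $V$ be the contribution of the core. We show that $V\ge\Theta$.

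We have $u=q$ through the end of the core. Let $e\in Z$ lie in the core. The window of the first period of its block misses $Z$, so the $q$th period of $N$ before $e$ exists and lies in the same block. Denote that period by $a$, and call $(a,e)$ an *arc*.

The window of every period in $(a,e]$ contains $e$. Lemma 1 therefore gives

$$V\ge\omega+\sum_{i\in N\cap\text{core}}(y_i-w_i)+\sum_{\text{arcs}}\bigl(z((a,e]\cap\text{core})-y_e\bigr). \tag{5}$$

The term of an arc equals the weight of the runs strictly between $a$ and $e$, minus the weight of the runs containing both. Since $e-a\ge q$, at most one run contains both, and it is a long run. Arcs that lie in no long run have nonnegative terms, and we discard them. If $s$ switch periods belong to $N$, we obtain

$$V\ge\omega+C\mu s+\sum_{\text{remaining arcs}}\Bigl(\sum_{a<i<e}\varphi_i-\Lambda\Bigr), \tag{6}$$

where $\varphi=0$ in the switches.

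An arc in $H_r$ starts in the first half of $H_r$ and ends in the second half. So the ends of all the arcs in $H_r$ lie in the window of the earliest end, and there are at most $C$ of them. If some long run has fewer, then $V\ge\omega-Cg\Lambda+\Lambda\ge\Theta$.

We may thus assume that $H_r$ has arcs $(a_{rj},e_{rj})$, $j=1,\dots,C$, numbered from left to right. We have $e_{rj}\le a_{r+1,j}$. Otherwise $\mathrm{win}(e_{rj})$ would contain the $C+1$ periods $e_{rj},\dots,e_{rC},e_{r+1,1},\dots,e_{r+1,j}$ of $Z$.

Call the $g$ arcs with second index $j$ *thread* $j$. Define three counts:

- $\delta_j$ is the number of $r$ with $e_{rj}<a_{r+1,j}$;
- $f_j$ is the number of periods of rows $0$ and $g$ strictly inside an arc of the thread;
- $\delta$ is the number of middle row periods outside $N$.

The closed intervals $[a_{rj},e_{rj}]$ of the thread together contain $gq+1+\delta_j$ periods of $N$. At most $(g-1)(q-1)-\delta$ of these lie in middle rows, at most $s$ in switches, and at most $f_j+2$ in rows $0$ and $g$. Hence

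$$f_j+s\ge g+q-2+\delta_j+\delta.$$

The terms involving $\mu$ in (6) total $\mu\sum_j(f_j+s)$. Since $\mu\ge\psi$, we get $V\ge\Theta$ unless $\delta$ and all the $\delta_j$ vanish.

Suppose they vanish. Then $e_{rj}=a_{r+1,j}$ lies in $H_r\cap H_{r+1}$, which is row $r$. Let $X_r$ be the set of positions of these $C$ periods, for $1\le r\le g-1$. All middle row periods are in $N$, and each arc advances $q$ periods of $N$. So the sets $X_r$ are translates of one another. Every middle row period is either an arc end of thread $j$ or strictly inside one of its arcs. Thus (6) gives

$$V-\Theta\ \ge\ \bigl[C+2-\varphi(X_1)\bigr]+\sum_{r=2}^{g-1}\bigl[C-\varphi(X_r)\bigr]-\kappa, \tag{7}$$

where $\varphi(X_r)$ is evaluated in row $r$.

Every bracket is nonnegative, and the first is an integer. If it is positive, we are done. Otherwise

$$X_1=\{0,2v+2\}\cup\{2i:i\in J\} \tag{8}$$

for a set $J$ of $k$ vertices. The only translates that fit in a row are $X_1$ and $X_1+1$. For a pair $i<j$ inside $J$, either translate makes the bracket of its row equal to $\beta_{ij}$. Hence $V-\Theta\ge\beta(J)-\kappa\ge0$.

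(b) Choose $J$ with $|J|=k$ and $\beta(J)<\kappa$, and define $X_1$ by (8). Let $x_r=1$ if row $r$ belongs to a pair $i<j$ with $i\in J$, and let $x_r=0$ for every other row.

The block extends from position $0$ of row $0$ to position $2v+2$ of row $g$. Let $N$ contain all row periods in the block, and $1+x_{r-1}-x_r$ periods of the switch before row $r$. Let $Z$ consist of the positions $X_1+x_r$ in each row $r\ge1$.

Number the periods of $N$ from zero. Then $Z$ consists of those whose number is at least $q$ and is congruent modulo $q$ to an element of $X_1$. So the first window misses $Z$, and every other window has between 1 and $C$ members of $Z$. These sets define a basic inequality.

For this inequality $s=g$ and $f_j=q-2$, and (5), (6) and (7) hold with equality. The bracket of a pair is $\beta_{ij}$ if the pair lies in $J$, and zero otherwise. Thus $V-\Theta=\beta(J)-\kappa<0$, and Lemma 3 applies. □

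**Lemma 4.** *The inequality constructed in Proposition 2(b) defines a facet of the convex hull of schedules.*

**Proof.** Call a schedule *tight* if it satisfies the inequality at equality. Suppose $\pi^ww+\pi^yy+\pi^zz=\pi_0$ for all tight schedules. To produce in a period $i$ outside the block, we set $w_i=y_i=z_i=1$.

We obtain a tight schedule by producing in $q-1$ head periods, one further period of $W$, $\ell-1$ tail periods, and one further period after $t_q$. Every period $i$ outside the block is idle in one of these schedules. In that schedule we may raise $z_i$ and then $y_i$. So $\pi^y$ and $\pi^z$ vanish outside the block.

Comparing the same schedules shows that $\pi^w$ is constant on $W$ and constant after $t_q$. Subtract multiples of our inequality and of $\sum w_i=n$ to make both constants zero. Then $\pi_0=0$. We show that all the remaining coefficients vanish.

Write $N=\{p_1<p_2<\cdots\}$. We use two kinds of tight schedule, each completed to $q$ units in the head and given $\ell$ more in the tail.

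- Schedule $A_j$ turns the machine on in $p_a$, where $a=\max\{1,j-q+1\}$. It keeps the machine on through $p_j$ and produces in $p_a,\dots,p_j$.
- Schedule $B_i$, for $i$ in the block, turns the machine on in $i$. It keeps the machine on to the end of $\mathrm{win}(i)$ and produces in $\mathrm{win}(i)$.

1) *$\pi^y=0$ on $WZ\cup Z$.* We can prolong the setup in $A_j$, one period at a time, through any periods of $WZ\cup Z$ that directly follow $p_j$.

2) *$\pi^w=0$ on $N$.* Let $p_j\in Z$, and prolong $A_{j-1}$ through $p_j$. We can move a unit from the tail to $p_j$. We can then move the unit in any of $p_{j-q},\dots,p_{j-1}$ to the tail. Both moves preserve tightness. Since all windows but the first meet $Z$, this covers every period of $N$.

3) *$\pi^y=0$ on $Y\cup YZ$.* Let $p_j\notin Z$. In $A_j$, set $w=y=0$ in period $p_j$ and produce another unit in the head. The resulting schedule $A'_j$ is tight.

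4) *$\pi^w=0$ on $WZ$.* Let $i\in WZ$. If $|\mathrm{win}(i)|<q$, take $B_i$. Otherwise $\mathrm{win}(i)$ contains some $p_j\notin Z$, because $C<q$, and we take $A'_j$. If its setup in the block starts after $i$, it starts in $i''$. We then move the start back to $i$, which has the same coefficient. In every case we have a tight schedule that is set up in $i$ and produces in the head. Move one unit from the head to $i$.

5) *$\pi^z=0$ on the block.* This now follows from the schedules $B_i$.

Hence the face has dimension $3T-2$. It is proper, since raising a variable $z_i$ with $c_i>0$ creates slack. The convex hull has dimension at most $3T-1$, so the face is a facet. □

**Theorem 1.** *For each instance and each $C$, let $\mathcal F_C$ be a class of skip inequalities with coefficients at most $C$. Suppose it contains all facet-defining partition inequalities with coefficients at most $C$.*

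*(a) Separation for $\mathcal F_C$ is strongly NP-hard when $C$ is part of the input. Under the Exponential Time Hypothesis, it cannot be solved in time $2^{o(n)}T^{O(1)}$, or in time $f(C)T^{o(C)}$ for any computable $f$.*

*(b) Let $4\le C\le n/12$, $k=C-2$ and $v=\lfloor(n-15)/6\rfloor$. For some instance with $n$ demands and $O(n^3)$ periods, every formulation of the closure of $\mathcal F_C$ has size at least*
$$1.5^{\,k\lfloor\log_2(v/k)\rfloor}-v^2=(n/C)^{\Omega(C)}-O(n^2).$$

**Proof.** By Proposition 2 and Lemma 4, our point lies in the closure exactly when $(\beta,\kappa)\in Q(v,k)$. With $\ell=2q$ we have $n=6v+15$ and $T=O(v^3)$. For the edge vector of a graph and $\kappa=1$, all numerators and denominators are polynomially bounded. This proves strong NP-hardness.

Under the hypothesis, the independent set problem has no $2^{o(v)}$ algorithm (Impagliazzo, Paturi and Zane 2001) and no $f(k)v^{o(k)}$ algorithm (Chen et al. 2006). This completes (a).

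For (b), take $\ell=n-q\ge2q$, note that $v\ge2k$, and apply Lemma 2. □

## 6. Unrestricted Coefficients

The preceding proof used the limit on the coefficients to make the pattern repeat. Without that limit we need a different construction. We use batches of demands to make windows with distant starting periods end close together.

### 6.1 A Signed Graph

Let $v=2k\ge4$ and $h=v+2$, and call $s=v+1$ and $t=v+2$ the *terminals*. We form a bipartite graph with left vertices $1,\dots,h$ and right vertices $1,\dots,h$. An edge $(i,j)$ joins left vertex $i$ to right vertex $j$.

| Sign | Edge | Weight $\lambda$ |
|---|---|---|
| positive | $(j,j)$, $j\le h$ | $4v^2$ |
| positive | $(s,j)$, $j\le v$ | $2v+\sum_{i\ne j}\beta_{ij}$ |
| positive | $(t,j)$, $j\le v$ | $2v$ |
| negative | $(i,j)$, $i<j\le v$ | $2+\beta_{ij}$ |
| negative | $(s,t)$ | $2v^2-2k^2+2\kappa$ |

For integer vectors $\xi$ and $\eta$, define

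$$\Phi(\xi,\eta)=\sum_{\text{positive}}\lambda_{ij}|\eta_j-\xi_i|-\sum_{\text{negative}}\lambda_{ij}|\eta_j-\xi_i|.$$

**Lemma 5.** *If $(\beta,\kappa)\in Q(v,k)$, then $\Phi\ge0$ on all integer vectors. For any other point of the box, $\Phi<0$ at some binary vector.*

**Proof.** The value of $\Phi$ at an integer vector is the sum, over integers $\theta$, of its values at the indicator vectors of the entries exceeding $\theta$. So binary vectors suffice.

The negative weights total at most $4v^2$. Hence $\Phi\ge0$ if $\xi\ne\eta$. Let $\xi=\eta$, and complement the vector if necessary so that $\xi_s=0$. Put $J=\{j\le v:\xi_j=1\}$.

If $\xi_t=0$, then $\Phi\ge4v|J|-3v|J|\ge0$. If $\xi_t=1$, then

$$\Phi=2\beta(J)-2|J|(v-|J|)+2k^2-2\kappa=2\bigl(\beta(J)+(|J|-k)^2-\kappa\bigr).$$

This is negative exactly when $|J|=k$ and $\beta(J)<\kappa$. □

### 6.2 The Core

Put $K=12h$, $U=(h+1)K$, $D=2U$ and $q=hD$. We lay out *slots* numbered from $-hD-h$ to $2U+h$. The slots

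$$-(h-1)D,\dots,-2D,-D\qquad\text{and}\qquad K,2K,\dots,hK$$

are *switches*, each consisting of two periods. Every other slot is a single *fixed* period, which we name by its slot number. Let $F$ be the set of fixed periods.

Insert a batch of $D$ demand periods just before each switch with a negative number, and a batch of $U$ demand periods just before slot $0$. This completes the periods of the core and leaves $U$ of the first $q$ demands after it. Intervals include any inserted periods between their ends.

*Left segment* $i$ consists of the slots strictly between $-iD$ and $-(i-1)D$. *Right segment* $j$ consists of those strictly between $jK$ and $(j+1)K$. For a partition inequality with right side $q$, we have $u=iD$ on left segment $i$, and $u=U$ on all slots from $0$ onward.

We put $w=y$ on $F$ and $w=0$ in the demand periods. In a switch period, $w$ is the sum of the amounts specified below. There are three kinds of run.

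*Negative edge $(i,j)$ of weight $\lambda$.* Let $x=jK+2i$. Use the run $[x-iD,\,x-1]$ with weight $2\lambda$. Add $\lambda$ to $w$ in each switch period of the run. If the run contains $r$ switches, put $\theta_{ij}=2iD+r$.

*Positive edge $(i,j)$ of weight $\lambda$.* Give the positive edges at right vertex $j$ distinct numbers $l\in\{0,1,2\}$, and let

$$\sigma'=jK+4hl+1,\quad x=\sigma'+U,\quad \sigma=x-iD,\quad e=x-2h,\quad e'=x+2h.$$

Then $\sigma$ is in left segment $i$ and $\sigma'$ is in right segment $j$. Use the runs $[\sigma,e]$ and $[\sigma',e']$, each with weight $2\lambda$. Add $\lambda$ to $w$ in each switch period of $[\sigma,\sigma']$, and $2\lambda$ in each switch period of $[\sigma',e]$. If these intervals contain $r$ and $r'$ switches, put
$$\theta_{ij}=2(iD+U-2h+1+r')+r.$$
The intervals $(e,e']$ of different positive edges are disjoint and lie strictly between $U+h$ and $2U$.

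*Guards.* Use the three runs $[-hD-h,\,0]$, $[0,\,U+h]$ and $[U+h,\,2U+h]$. Their common weight $\Lambda$ is the maximum of $\sum\lambda_{ij}\theta_{ij}$ over the box, where the sum is over all edges.

Each guard $G=[\sigma,e]$ begins and ends in $F$ and satisfies

$$|F\cap G|>u(\sigma),\qquad |F\cap[\sigma,\tau)|+u(\tau)>u(\sigma)\quad\text{for all periods }\tau\in(\sigma,e]. \tag{9}$$

For the last two guards, $u=U$ and $|F\cap G|=U+1$. For the first, $u(\sigma)=hD$ and $|F\cap G|=hD+2$. If $d$ batches have begun by period $\tau$, then at least $dD+1$ fixed periods precede $\tau$, and $u(\tau)\ge(h-d)D$.

Finally, put

$$\Theta=\Lambda\sum_{\text{guards }[\sigma,e]}u(\sigma)+\sum_{\text{edges}}\lambda_{ij}\theta_{ij}.$$

We have $0\le w\le y$ by construction. The first part of (9) gives $0\le\Theta\le\omega$.

### 6.3 The Lower Bound

The guards force a violated inequality to cover the core with one block. For an interval $I$, let $\Gamma(I)=R(I)+|(F\cap I)\setminus N|$.

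**Lemma 6.** *For every partition inequality with right side $q$ and every guard $G=[\sigma,e]$, we have $\Gamma(G)\ge u(\sigma)$. Equality implies that $F\cap G\subseteq N$ and that $G$ lies in one block.*

**Proof.** Cut $G$ just before each block that begins in $(\sigma,e]$. Every piece after the first begins with a period of $Y$, whose coefficient is zero. So $\Gamma(G)$ is the sum of $\Gamma$ over the pieces.

If $\Gamma(I)\ge|F\cap I|$ for every piece $I$, then $\Gamma(G)>u(\sigma)$ by (9). Otherwise take the first piece $I$ for which this fails. It meets $N$; let $\tau$ be its first period in $N$. By Lemma 1(b),

$$\Gamma(I)\ge u(\tau)+|(F\cap I)\setminus N|.$$

Adding the earlier pieces gives $\Gamma(G)\ge|F\cap[\sigma,\tau)|+u(\tau)$. By (9), this exceeds $u(\sigma)$ unless $\tau=\sigma$.

If $\tau=\sigma$, then $I$ is the first piece, and each later piece adds at least one. So equality forces $I=G$ and $F\cap G\subseteq N$. The block containing $e$ then begins at or before $\sigma$. □

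**Proposition 3.** *(a) If $(\beta,\kappa)\in Q(v,k)$, the point satisfies every skip inequality.*

*(b) For any other $(\beta,\kappa)$ in the box, it violates a basic inequality.*

**Proof.** (a) By Lemma 3, consider a partition inequality with right side $q$, and let $V$ be the contribution of the core. Since $w=y$ on $F$, (4) gives $V\ge\Lambda\sum_G\Gamma(G)$. If Lemma 6 is strict for some guard, then $V\ge\Theta$ by the choice of $\Lambda$. Consecutive guards share a period, so we may assume that $F\subseteq N$ and that one block contains the core.

For a fixed slot $a$, let its *offset* $o(a)$ be the number of switch periods in $N$ before $a$, minus the number of switches before $a$. The offset has a constant value $\xi_i$ on left segment $i$ and $\eta_j$ on right segment $j$. Any two offsets differ by at most $2h-1$.

For fixed slots $a\le a'$, the number of periods of $N\cap[a,a']$ that carry no demand is

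$$\nu(a,a')=a'-a+1+o(a')-o(a).$$

Lemma 1(b) gives

$$R([a,a'])\ge\min\{\nu(a,a'),u(a)\}. \tag{10}$$

We now bound the part of (4) due to an edge $(i,j)$. Write $\Delta=\eta_j-\xi_i$.

For a negative edge, the run has $\nu=iD+\Delta$, and $r-\Delta$ of its switch periods lie outside $N$. The edge contributes at least

$$2\lambda\bigl(iD+\min\{\Delta,0\}\bigr)+\lambda(r-\Delta)=\lambda(\theta_{ij}-|\Delta|). \tag{11}$$

For a positive edge, the bound on the offsets gives $\nu(a,e)\le u(a)\le\nu(a,e')$ for both $a=\sigma$ and $a=\sigma'$. Exchanging the ends of the two runs does not change their total:

$$R([\sigma,e])+R([\sigma',e'])=R([\sigma,e'])+R([\sigma',e]).$$

Apply (10) to both sides. Since $\nu(\sigma,e)=\nu(\sigma',e)+iD-U+\Delta$, the total is at least

$$\max\{\nu(\sigma,e)+U,\ iD+\nu(\sigma',e)\}=\nu(\sigma',e)+iD+\max\{\Delta,0\}. \tag{12}$$

The number of switch periods of $[\sigma',e]$ outside $N$ is $U-2h+1+r'-\nu(\sigma',e)$. The corresponding number for $[\sigma,\sigma']$ is $r-\Delta$. So the edge contributes at least

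$$2\lambda\bigl(iD+U-2h+1+r'+\max\{\Delta,0\}\bigr)+\lambda(r-\Delta)=\lambda(\theta_{ij}+|\Delta|). \tag{13}$$

Adding (11), (13) and the guards gives $V\ge\Theta+\Phi(\xi,\eta)$. Lemma 5 completes this part.

(b) Take a binary $(\xi,\eta)$ with $\Phi<0$. Let the block be the whole core. Let $N$ consist of $F$ and of zero, one or two periods from each switch. Exactly one switch separates consecutive segments, so we can choose these periods to make the offsets equal $(\xi,\eta)$ up to a common constant. Any two offsets now differ by at most one.

The set $N$ determines the windows. For each positive edge, the windows of $\sigma$ and $\sigma'$ end within one slot of $x-1$. Exchange the ends of its runs if necessary, so that a start whose window ends last is paired with $e'$. This does not change $y$ or $z$.

Let $Z$ consist of the periods of $N$ that lie in some run, beyond the window of that run's first period. The table shows where these periods can lie. It also shows where a window can extend past the end of its run.

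| Run | Periods placed in $Z$ | Part of the window past the run |
|---|---|---|
| first guard | within $[-h-1,0]$ | none |
| second guard | within $[U-1,U+h]$ | none |
| third guard | $2U+h$ | none |
| negative edge | at most the odd slot $x-1$ | at most the even slot $x$ |
| positive edge, run ending at $e$ | none | after $e$, through the earlier window end |
| positive edge, run ending at $e'$ | after the later window end, through $e'$ | none |

The slots listed for negative edges lie strictly between $0$ and $U-1$. The intervals $(e,e']$ are disjoint from these slots, from the listed guard periods, and from one another. So no period in the last column belongs to $Z$.

We check that $N$ and $Z$ define a basic inequality. The last period of the core is in $Z$, and the window of the first period misses $Z$. Any other period $i$ lies in $(\sigma,e]$ for a guard $G=[\sigma,e]$. If $i''$ is beyond $\mathrm{win}(\sigma)$, then $i''\in Z$. Otherwise (9), with $\tau=i''$, shows that $\mathrm{win}(i)$ contains the $(u(\sigma)+1)$st period of $N\cap G$, which is in $Z$.

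For this inequality, (10) is an equality on every run. If the window ends within the run, the remaining periods of $N$ in the run belong to $Z$, so $R=u$. If the window extends past the run, the excess misses $Z$, so $R=\nu$.

In particular, the total for a positive edge equals one of the two terms in the maximum in (12). It is at least that maximum, so it equals the maximum. Hence $V=\Theta+\Phi(\xi,\eta)<\Theta$, and Lemma 3 applies. □

**Theorem 2.** *Let $\mathcal F$ be a class of skip inequalities that contains all basic inequalities.*

*(a) Separation for $\mathcal F$ is strongly NP-hard. For (PI) and (SI) it is strongly NP-complete, and minimizing an arbitrary linear function over either closure is NP-hard under Turing reductions.*

*(b) There are instances with arbitrarily large $T$ for which every formulation of the closure of $\mathcal F$ has size $2^{\Omega(T^{1/3})}$.*

**Proof.** By Proposition 3, our point lies in the closure exactly when $(\beta,\kappa)\in Q(2k,k)$. Take $\ell$ to be the length of the core. Then $T=O(k^3)$. For the edge vector of a graph and $\kappa=1$, all numerators and denominators are polynomially bounded. This proves strong NP-hardness.

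For (PI) and (SI), a violated inequality can be taken with coefficients at most $n$, so the problem is in NP. For polytopes defined by inequalities of polynomial encoding length, polynomial time linear optimization implies polynomial time separation (Grötschel, Lovász and Schrijver 1988). This completes (a).

For (b), Lemma 2 gives size at least $1.5^k-4k^2$. □

The convex hull has a formulation of size $O(nT)$. Theorem 2(b) therefore also shows that the skip inequalities do not always describe it, a question raised at the end of Sastry (1991).

## 7. Conclusions

The network approach to separation extends to the skip inequalities and to every fixed limit $C$ on the coefficients. For $4\le C\le n/12$ its size is $(n/C)^{\Theta(C)}$ up to polynomial factors. No exact formulation has a smaller exponent, apart from a constant factor, even if we keep only facets. With no limit on the coefficients, the relaxation is NP-hard to optimize over, although the integer program is easy. These bounds concern the stated classes. They do not apply to stronger relaxations such as the convex hull.

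Two questions remain open. We have not determined the complexity of separating the facet-defining partition inequalities when the coefficients are unrestricted, since Theorem 2 uses basic inequalities that need not be facets. For the unrestricted classes, there is also a gap between our lower bound, which is $2^{\Omega(n^{1/3})}$ in terms of $n$, and the upper bound $Tn^{O(1)}2^n$.
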